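# How many rounds does constraint generation need for the $\ell_p$ norm based metric nearness problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric nearness problem asks for the metric closest to a given dissimilarity matrix on $n$ points. Tang, Jiang and Wang solve very large instances by delayed constraint generation, starting from the triangle inequalities that the input violates. In this paper, we determine how many rounds this method needs. For the unweighted $\ell_2$ norm the answer is one: all triangle inequalities that the input satisfies can be deleted without changing the solution. For the unweighted $\ell_p$ norm with any other $p\in(1,\infty)$, the worst case is $\Theta(n^2)$ rounds.

We obtain three further results. Firstly, for $p=2$, one round suffices for all inputs if and only if the weights have product form, and an arbitrarily small perturbation of unit weights can force $\Theta(n^2)$ rounds. Secondly, on nonnegative matrices the triangle inequalities satisfy a global error bound with the sharp constant $1/\sqrt3$. Thirdly, for arbitrary weights and $1\le p<\infty$, the worst normalized objective gap after $k$ rounds is exactly $1/(k+3)$.

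## 1. Introduction

Measured dissimilarities often violate the triangle inequality, while many methods for clustering, indexing and localization require it. A standard remedy is to replace the data by the nearest metric [2]. Let $E$ be the set of pairs of $n\ge3$ points. A *triangle* is a triple $T=(i,j,k)$ of distinct points, identified with $(k,j,i)$. Its *long side* is $ik$, its *short sides* are $ij$ and $jk$, and we put
$$a_T(x)=x_{ik}-x_{ij}-x_{jk},\qquad V(x)=\{T\mid a_T(x)>0\}.$$
Given $d\in\mathbb R^E_+$ and weights $c_e>0$, the $\ell_p$ norm based metric nearness problem is
$$\min_{x\in\mathbb R^E}\Big\{F(x):=\frac1p\sum_{e\in E}c_e|x_e-d_e|^p\ \Big|\ a_T(x)\le0\ \text{ for all }T\Big\}.\tag{1.1}$$

The main obstacle is the cubic number of constraints. The projection methods of Brickell et al. [2] and Veldt et al. [13] sweep over all of them, and Sonthalia and Gilbert [9] repeatedly search for violated ones. Tang, Jiang and Wang [11] use a delayed constraint generation method (DCGM). It first imposes only $V(d)$, and then alternates between solving the reduced problem and adding violated constraints. On weighted instances with up to about $10^{13}$ constraints, their implementation stops after two to eight rounds. Their analysis gives finite termination, as does that of [8] for correlation clustering. An argument of Clarkson [3] gives $O(n^2)$ rounds when $1<p<\infty$.

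The set $V(d)$ has also been studied for other objectives. For unweighted correlation clustering, where $p=1$ and $d$ is binary, Veldt [12] proved that the linear program restricted to $V(d)$ can be rounded within a factor of four. In his experiments its value is often, but not always, that of the full program. When the cost is the number of changed entries, the optimum has been compared with packings and covers of violated triangles [4, 10, 14]. It equals the size of a minimum cover when all entries lie in $[1,3]$ [10], but not in general [4].

In this paper, we ask when the first round of DCGM is already the last, and how many rounds are needed otherwise. Repairing one triangle changes sides of many others, so one expects new violations to appear. Let $R_p(n)$ be the largest number of rounds over all inputs with unit weights. We prove that
$$R_2(n)=1,\qquad\text{while}\qquad R_p(n)=\Theta(n^2)\quad\text{for every fixed }p\in(1,\infty)\setminus\{2\}.$$
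The first statement rests on the pivot operation of Cohen-Addad, Fan, Lee and de Mesmay [4], who showed that pivoting creates no new violated triangle. Our observation is that the sum of all pivot displacements is the gradient of the quadratic penalty for the triangle inequalities. The second statement starts from the fact that for $p\ne2$ the $\ell_p$ center of a sum of independent random variables need not be the sum of their centers. To our knowledge, neither statement was known.

The rest of the paper is arranged as follows. Section 2 describes DCGM and collects some tools. Section 3 treats $p=2$, including the error bound and the characterization of the weights. Section 4 proves the quadratic lower bound, and Section 5 finds the exact objective gap after $k$ rounds. Section 6 discusses computational consequences, and Section 7 concludes.

### 1.1. Additional notations

We write $s^+=\max\{s,0\}$, also entrywise for vectors, and $\|\cdot\|$ for the Euclidean norm. The functional $a_T$ is identified with its coefficient vector, $\mathbf 1_e$ is a coordinate vector, and $C=\operatorname{diag}(c)$. A triangle is *violated*, *tight* or *slack* at $x$ if $a_T(x)$ is positive, zero or negative. A *metric* is a vector with no violated triangle, and $x^*$ denotes a solution of (1.1). The weights have *product form* if $c_{ij}=m_im_j$ for some positive $m_1,\dots,m_n$. The weights $w_e$ of [11] correspond to $c_e=w_e^p$.

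## 2. Preliminaries

We study the following algorithm, with exact solutions of the reduced problems.

> **Algorithm 1 (DCGM).** Set $x^0=d$, $S_1=V(d)$ and $k=1$.
>
> **Step 1.** Find a minimizer $x^k$ of $F$ subject to $a_T(x)\le0$ for $T\in S_k$.
>
> **Step 2.** If $V(x^k)=\emptyset$, stop. Otherwise put $S_{k+1}=S_k\cup V(x^k)$, increase $k$ and return to Step 1.

A *round* is one execution of Step 1. For $1<p<\infty$ the iterates are unique. The rule used in [11] to update $S_k$ differs from Step 2 only when $|V(x^k)|>|S_k|$.

**Proposition 2.1** (cf. [3]). *If $1<p<\infty$, then DCGM takes at most $\binom n2+1$ rounds.*

*Proof.* By Carathéodory's theorem, $x^*$ has a Karush–Kuhn–Tucker (KKT) multiplier supported on a set $B$ of at most $\binom n2$ triangles. If $x^k$ satisfies the constraints in $B$, then $F(x^k)\ge F(x^*)$, and so $x^k=x^*$ by uniqueness. Hence every round but the last adds a new member of $B$. ∎

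For $x\in\mathbb R^E_+$ and a point $b$, put $x_{bb}=0$. The *pivot* $\Pi_bx$ is obtained by projecting each $x_{ij}$ onto the interval $[l_{ij},h_{ij}]$, where
$$l_{ij}=|x_{ib}-x_{jb}|,\qquad h_{ij}=x_{ib}+x_{jb}.$$
Entries incident with $b$ do not change. The next result is a quantitative form of [4, Observation 2.1 and Lemma 2.2].

**Proposition 2.2.** *For $x\ge0$ we have $a_T(\Pi_bx)\le a_T(x)^+$. If $b$ is a point of $T$, then $a_T(\Pi_bx)\le0$.*

*Proof.* Let $T=(i,j,k)$ and $x'=\Pi_bx$. If $x'_{ij}=h_{ij}$, then
$$x'_{ij}+x'_{jk}\ge(x_{ib}+x_{jb})+(x_{kb}-x_{jb})=h_{ik}\ge x'_{ik}.$$
The case $x'_{jk}=h_{jk}$ is symmetric, and one of these two cases holds whenever $b\in\{i,j,k\}$. If $x'_{ik}=l_{ik}$, then $x'_{ik}\le l_{ij}+l_{jk}\le x'_{ij}+x'_{jk}$. In the remaining case neither short side decreases and the long side does not increase, so $a_T(x')\le a_T(x)$. ∎

Integer product weights can be simulated by unit weights. Replace each point $i$ by $m_i$ copies. The *lift* of $x$ gives the value $x_{ij}$ to a copy of $i$ and a copy of $j$, and the value $1$ to two copies of the same point.

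**Proposition 2.3.** *Let $1<p<\infty$ and $c_{ij}=m_im_j$ with positive integers $m_i$. If all entries of $x^0,x^1,\dots$ are at least $1/2$, then their lifts are the iterates of DCGM for the lift of $d$ with unit weights.*

*Proof.* If $x\ge1/2$, its lift violates exactly the copies of the triangles in $V(x)$. Consider a reduced problem whose constraints are all copies of the triangles in a set $S$. Its unique solution keeps the value $1$ within each class and is invariant under permutations of copies, so it is a lift. The unweighted cost of a lift equals the weighted cost of the original vector. Induction on the round completes the proof. ∎

## 3. One round for the $\ell_2$ norm based problem

Throughout this section $p=2$.

### 3.1. The redundancy of the satisfied constraints

Let $c_{ij}=m_im_j$. For $T=(i,j,k)$ put $m_T=m_im_jm_k$ and $\mu_T=m_i+m_j+m_k$, and define
$$G(x)=C^{-1}\sum_Tm_T\,a_T(x)^+\,a_T .$$

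**Proposition 3.1.** *If $x\ge0$ and $a_T(x)\ge0$, then $a_T(G(x))\ge\mu_T\,a_T(x)$.*

*Proof.* Grouping the triangles with side $ij$ by their third point gives
$$G(x)_{ij}=\sum_{b\ne i,j}m_b\Big[(x_{ij}-x_{ib}-x_{jb})^+-(x_{ib}-x_{jb}-x_{ij})^+-(x_{jb}-x_{ib}-x_{ij})^+\Big].$$
Since $x\ge0$, the bracket equals $(x_{ij}-h_{ij})^+-(l_{ij}-x_{ij})^+=(x-\Pi_bx)_{ij}$. Therefore
$$G(x)=\sum_bm_b\,(x-\Pi_bx),\qquad a_T(G(x))=\sum_bm_b\big(a_T(x)-a_T(\Pi_bx)\big).$$
By Proposition 2.2, every term of the last sum is nonnegative. For each of the three points $b$ of $T$, the term is at least $m_ba_T(x)$. ∎

**Theorem 3.2.** *Let $p=2$, $d\ge0$ and $c_{ij}=m_im_j$. Then $x^*$ has a KKT multiplier $u$ such that*
$$0\le u_T\le\frac{m_T}{\mu_T}\,a_T(d)^+\qquad\text{for all }T.\tag{3.1}$$
*In particular, $x^*$ minimizes $F$ subject to the constraints in $V(d)$ alone, and DCGM stops after one round.*

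*Proof.* For $\sigma>0$ let $x_\sigma$ be the unique minimizer over $\mathbb R^E$ of
$$F(x)+\frac\sigma2\sum_Tm_T\big(a_T(x)^+\big)^2 .$$
Subadditivity of $s\mapsto s^+$ gives $a_T(x^+)\le a_T(x)^+$, and $d\ge0$ gives $F(x^+)\le F(x)$. Hence $x_\sigma\ge0$.

The stationarity condition is $d=x_\sigma+\sigma G(x_\sigma)$. If $a_T(x_\sigma)\ge0$, then Proposition 3.1 yields $a_T(d)\ge(1+\sigma\mu_T)a_T(x_\sigma)$. Thus
$$a_T(x_\sigma)^+\le\frac{a_T(d)^+}{1+\sigma\mu_T}\qquad\text{for all }T.\tag{3.2}$$
The numbers $u^\sigma_T=\sigma m_Ta_T(x_\sigma)^+$ therefore satisfy (3.1), and
$$C(x_\sigma-d)+\sum_Tu_T^\sigma a_T=0 .$$

Choose a sequence $\sigma\to\infty$ along which $u^\sigma$ converges to some $u$. Then $x_\sigma$ converges to a vector $x$, which is a metric by (3.2). If $u_T>0$, then eventually $a_T(x_\sigma)>0$, so $a_T(x)=0$. Hence $(x,u)$ solves the KKT system of (1.1), and $x=x^*$. Since $u$ vanishes outside $V(d)$, the pair also solves the KKT system of the first reduced problem. ∎

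### 3.2. The error bound condition

Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a multiple of the residual, with a constant that depends only on the constraint matrix. On nonnegative vectors, the constant for the triangle inequalities turns out to be independent of $n$.

**Theorem 3.3.** *For every $d\ge0$, the Euclidean projection $x^*$ of $d$ onto the set of metrics satisfies*
$$\|d-x^*\|^2\le\frac13\sum_T\big(a_T(d)^+\big)^2 .$$
*The constant is best possible for every $n\ge3$.*

*Proof.* Apply Theorem 3.2 with all $m_i=1$. The KKT conditions give
$$\|d-x^*\|^2=\sum_Tu_T\,a_T(d-x^*)=\sum_Tu_T\,a_T(d),\tag{3.3}$$
and (3.1) gives the inequality. Now let $d_{12}=d_{23}=1$ and $d_{13}=3$, with all other entries equal to $2$. Only $(1,2,3)$ is violated, by $1$, and the distance from $d$ to the corresponding half-space is $1/\sqrt3$. ∎

### 3.3. The equivalence between one round and product weights

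**Theorem 3.4.** *Let $p=2$ and fix positive weights $c$. DCGM stops after one round for every $d\ge0$ if and only if $c$ has product form.*

*Proof.* Sufficiency is Theorem 3.2. Suppose that $c_{ij}c_{kl}=c_{ik}c_{jl}$ for all distinct $i,j,k,l$. Then $m_i=(c_{ij}c_{ik}/c_{jk})^{1/2}$ does not depend on $j,k$, and $c_{ij}=m_im_j$. So if $c$ does not have product form, we can name four points so that $c_{13}c_{24}<c_{12}c_{34}$. Choose $\theta$ with $c_{24}/c_{12}<\theta<c_{34}/c_{13}$, and put
$$y=-C^{-1}\big(a_{(1,2,3)}+\theta a_{(2,3,4)}\big).$$
Then $a_{(1,2,3)}(y)<0$ and $a_{(2,3,4)}(y)<0$, whereas
$$a_{(1,2,4)}(y)=\frac\theta{c_{24}}-\frac1{c_{12}}>0,\qquad a_{(1,3,4)}(y)=\frac1{c_{13}}-\frac\theta{c_{34}}>0 .$$

Let $\bar x_{ij}=|i-j|$ on the four points, and let all other entries of $\bar x$ be $2$. The four triangles above are tight at $\bar x$, and all others are slack. For small $\gamma>0$ put $x=\bar x+\gamma^2\mathbf 1_{14}$ and $d=x-\gamma y$. Then $V(d)=\{(1,2,3),(2,3,4)\}$, and $x$ satisfies the KKT conditions of the first reduced problem with multipliers $\gamma$ and $\gamma\theta$. Hence $x^1=x$, which violates $(1,2,4)$. ∎

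**Remark 3.5.** The first round still approximates the optimal value for weights near product form. If $m_im_j\le c_{ij}\le Km_im_j$, then comparing the two objectives and using Theorem 3.2 gives $F(x^1)\le F(x^*)\le KF(x^1)$.

## 4. Quadratically many rounds for other norms and weights

In this section, we show that Proposition 2.1 has the right order.

**Theorem 4.1.** *In each of the following cases there is $\gamma>0$ such that, for all large $n$, DCGM takes at least $\gamma n^2$ rounds on some instance with $n$ points:*

*(a) $p\in(1,\infty)\setminus\{2\}$ is fixed and all weights equal $1$;*

*(b) $p=2$ and all weights lie in $\{1,1+\varepsilon\}$, where $\varepsilon>0$ is arbitrary and $\gamma$ does not depend on $\varepsilon$.*

We first build a small module in which a push at one pair creates a violation that the input did not have. Repairing this violation moves another pair, which pushes the next module. We then place a chain of quadratically many modules on $n$ points. Put $\varphi(s)=\operatorname{sign}(s)|s|^{p-1}$.

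### 4.1. The module

A *core* consists of five points $1,\dots,5$ and their ten pairs. Its *rigid* triangles are $(1,2,j)$ for $j\in\{3,4,5\}$ and $(i,4,5)$ for $i\in\{1,2,3\}$. Its *hidden* triangles are $(i,3,j)$ for $i\in\{1,2\}$ and $j\in\{4,5\}$.

A *wire* of length $r$ attached at a pair $f_0$ is a sequence of $r$ triangles in which the $\ell$th has short sides $f_{\ell-1}$ and $f_\ell$. The pairs $f_1,\dots,f_r$ and the $r$ long sides are distinct and new. The pair $f_r$ is the *end* of the wire.

A *module* is a core with two wires of odd length. One is attached at $23$ and ends in a pair called $\mathrm{in}$. The other is attached at $34$ and ends in a pair called $\mathrm{out}$. The wire triangles also count as rigid. We write $\mathcal R$ and $\mathcal H$ for the sets of rigid and hidden triangles.

**Proposition 4.2.** *If $p\neq2$, give the core the weights $m_im_j$ for suitable positive integers $m_1=m_5$, $m_2=m_4$, $m_3=1$ depending only on $p$. If $p=2$, give it unit weights except for $c_{15}=1+\varepsilon$. Then, for any positive weights on the wires, there are a vector $y$ on the module with no zero entry and numbers $u_T>0$ such that*
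$$\big(c_e\varphi(y_e)\big)_e=-\sum_{T\in\mathcal R}u_Ta_T,\qquad a_T(y)<0\ \ (T\in\mathcal R),\qquad a_T(y)>0\ \ (T\in\mathcal H).\tag{4.1}$$
*Moreover $y_{\rm in},y_{\rm out}>0$, and $y$ can be taken arbitrarily small.*

*Proof.* We first find $t>0$ such that
$$c_{13}=c_{23}\varphi(t),\qquad -c_{15}\varphi(2)+2c_{14}\varphi(t-1)+c_{24}\varphi(2t)<0.\tag{4.2}$$
For $p=2$ take $t=1$. For $p\ne2$ put $q=p-1$ and $t^q=m_1/m_2$. The second expression in (4.2) then equals
$$m_2^2t^q\big[2^q(1-t^q)+2\varphi(t-1)\big].$$
The bracket tends to $2^q-2$ as $t\to0$, and it is asymptotic to $(2-2^q)t^q$ as $t\to\infty$. So we take $m_1/m_2$ small if $q<1$ and large if $q>1$.

We next define $y$ and $u$ on the core, symmetrically under $i\mapsto6-i$. Write $g_e=c_e\varphi(y_e)$. For small $s>0$ put
$$y_{13}=-1,\qquad y_{23}=t,\qquad y_{14}=t-1+s\ne0,\qquad y_{15}=-2+s,$$
and determine $y_{24}$ by $g_{15}+2g_{14}+g_{24}=0$. By (4.2) we have $y_{24}>2t$. Set
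$$u_{(1,2,3)}=g_{23},\qquad u_{(1,2,4)}=\tfrac12g_{24},\qquad u_{(1,2,5)}=-\tfrac12g_{15},$$
and determine $y_{12}>0$ by letting $g_{12}$ be the sum of these three positive numbers.

The equation in (4.1) now holds on the core. At $13$ it is the first part of (4.2), at $14$ it reads $g_{14}=-\frac12(g_{24}+g_{15})$, and at the other pairs it follows from the definitions and symmetry. The rigid inequalities hold because $y_{12}>0$ and $y_{1j}<y_{2j}$ for $j=3,4,5$. On the hidden triangles $a_T(y)$ equals $s$ or $y_{24}-2t$.

Finally, give all wire triangles a small multiplier $u_T>0$ and redefine $y$ by the equation in (4.1). The strict inequalities on the core persist. On a wire triangle, $y$ is negative on the long side and positive on both short sides. Replacing $(y,u)$ by $(\theta y,\theta^{p-1}u)$ makes $y$ as small as we wish. ∎

Let $f(z)=\frac1p\sum_ec_e|y_e+z_e|^p$, summed over the module. For $\lambda\ge0$, let $z(\lambda)$ minimize $f(z)-\lambda z_{\rm in}$ subject to $a_T(z)\le0$ for $T\in\mathcal R$. Define $\hat z(\lambda)$ in the same way with $\mathcal R\cup\mathcal H$. By (4.1), $z(0)=\hat z(0)=0$.

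**Proposition 4.3.** *As $\lambda\downarrow0$ we have $z(\lambda)=\lambda\xi+o(\lambda)$ and $\hat z(\lambda)=\lambda\hat\xi+o(\lambda)$, where*
$$a_T(\xi)>0\ \ (T\in\mathcal H),\qquad \hat\xi_{\rm in}<\xi_{\rm in},\qquad \hat\xi_{\rm out}<\min\{0,\xi_{\rm out}\}.\tag{4.3}$$

*Proof.* Let $U$ be the subspace on which all rigid triangles are tight. On the core, its elements are given by potentials $\pi_1,\pi_2,\pi_-,\pi_+,\pi_4,\pi_5$ through
$$z_{ij}=\pi_j-\pi_i\ \ (i<j;\ i,j\ne3),\qquad z_{i3}=\pi_--\pi_i\ \ (i<3),\qquad z_{3j}=\pi_j-\pi_+\ \ (j>3).$$
On $U$, all four hidden triangles have $a_T(z)=v(z):=\pi_+-\pi_-$. Put $\hat U=\{z\in U\mid v(z)=0\}$. Let $\zeta(\lambda)$ and $\hat\zeta(\lambda)$ minimize $f(z)-\lambda z_{\rm in}$ over $U$ and $\hat U$, respectively.

Since $y$ has no zero entry, $f$ is smooth near $0$ and $\nabla^2f(0)=\operatorname{diag}(h)$ with $h>0$. Also $\nabla f(0)\in U^\perp$. By the implicit function theorem, $\zeta(\lambda)=\lambda\xi+o(\lambda)$ and $\hat\zeta(\lambda)=\lambda\hat\xi+o(\lambda)$, where $\xi$ and $\hat\xi$ minimize $\frac12\sum_eh_ez_e^2-z_{\rm in}$ over $U$ and $\hat U$.

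*The wires.* We eliminate the wire variables from these two quadratic problems, starting at the ends. For $\alpha,\beta>0$, the function $\frac\alpha2s^2-\theta s+\frac\beta2(s+s')^2$ is minimized at $s=(\theta-\beta s')/(\alpha+\beta)$. Up to a constant, its minimum is
$$\frac{\alpha\beta}{2(\alpha+\beta)}s'^2+\frac{\beta\theta}{\alpha+\beta}s' .$$
So each elimination reverses a sign. As both lengths are odd, what remains is $\frac12\sum_eh'_ez_e^2+\theta_1z_{23}$ on the core, with $h'>0$ and $\theta_1>0$. Furthermore,
$$z_{\rm in}=\theta_0-\theta_1z_{23},\qquad z_{\rm out}=-\theta_2z_{34},\qquad\theta_2>0,\tag{4.4}$$
with the same constants for $U$ and $\hat U$.

*The core.* The reduced problem is an electrical network problem with conductances $h'$, in which a current $\theta_1$ enters at the node $2$ and leaves at the node $-$. The nodes $1,2,4,5$ are pairwise adjacent, the node $-$ is adjacent to $1,2$, and the node $+$ is adjacent to $4,5$. For $\hat U$, the nodes $-$ and $+$ are merged. Let $\pi$ and $\hat\pi$ be the potentials of $\xi$ and $\hat\xi$.

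We use the strong maximum principle in the following form. Suppose a nonconstant potential is harmonic outside two nodes, and the other nodes form a connected graph adjacent to both. Then its values at the other nodes lie strictly between its values at those two. This gives $\pi_-<\pi_+<\pi_2$ and $\hat\pi_\pm<\hat\pi_4<\hat\pi_2$, so $v(\xi)>0$ and $\hat\xi_{34}>0$. The difference $\psi=\pi-\hat\pi$ is harmonic at $1,2,4,5$ and has $\psi_-<\psi_+$. Hence $\psi_-<\psi_2$ and $\psi_4<\psi_+$, that is, $\xi_{23}<\hat\xi_{23}$ and $\xi_{34}<\hat\xi_{34}$. Together with (4.4), this proves (4.3).

*The inequality constraints.* It remains to show that $\zeta=z$ and $\hat\zeta=\hat z$ for small $\lambda>0$. The vector $\nabla f(\zeta)-\lambda\mathbf 1_{\rm in}$ lies in $U^\perp=\operatorname{span}\{a_T\mid T\in\mathcal R\}$ and tends to $-\sum u_Ta_T$. It is therefore a combination of these $a_T$ with negative coefficients. This is the KKT condition for $z(\lambda)$.

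For a fixed $T_0\in\mathcal H$ we have $\nabla f(\hat\zeta)-\lambda\mathbf 1_{\rm in}+\nu a_{T_0}\in U^\perp$, where $\nu\to0$ as $\lambda\to0$. Convexity and the optimality of $\zeta$ give
$$0\ge\langle\nabla f(\hat\zeta)-\lambda\mathbf 1_{\rm in},\,\zeta-\hat\zeta\rangle=-\nu\,v(\zeta).$$
Since $v(\zeta)>0$, we get $\nu\ge0$. The preceding argument now gives the KKT condition for $\hat z(\lambda)$. ∎

### 4.2. The placement of the modules

The next construction uses arithmetic progressions in a layered graph, in the spirit of [7]. As in [5], the progressions are made unique shortest paths.

**Proposition 4.4.** *Let $N\ge1$, $K=N^2$ and $n\ge53N$. On $n$ points there are a metric $\bar x\ge3/4$, modules $M_1,\dots,M_K$ with pairwise disjoint sets of pairs, and triangles $\Gamma_1,\dots,\Gamma_K$ with the following properties.*

1. *The triangle $\Gamma_k$ has short sides $\mathrm{out}_{k-1}$ and $\mathrm{in}_k$ and long side $e_k$. The pairs $\mathrm{out}_0,e_1,\dots,e_K$ are distinct and belong to no module.*
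2. *The tight triangles of $\bar x$ are exactly the $\Gamma_k$ and the rigid and hidden triangles of the modules.*
3. *The points have labels in $\{1,\dots,5\}$, and the $i$th point of every core has label $i$.*

*Proof.* Take vertices $(\ell,r)$ with label $\ell\in\{1,\dots,5\}$ and integer $r\in[-4N,5N]$. Join all vertices in consecutive layers. The edge from $(\ell,r)$ to $(\ell+1,r+s)$ has length $1+\kappa s^2$ if $\ell\ne2$, and $1+\kappa(s^2-s/2)$ if $\ell=2$. Choose $\kappa>0$ so that all lengths lie in $[1,1.1]$.

For $b=1,\dots,N$, connect $(3,b)$ to $(3,b+1)$ by a path of four unit edges through three new vertices. This uses at most $53N$ vertices in total. Attach any remaining vertices by pendant unit edges, and give all new vertices the label $3$.

For $1\le b\le N$ and $s\in\{2,4,\dots,2N\}$, the vertices $(\ell,b+(\ell-3)s)$, $\ell=1,\dots,5$, form a core. Any two of them determine $(b,s)$, so different cores share no pair. The path through a core is the unique shortest path between its ends. Indeed, a path with five or more edges is longer. A path with four edges has steps $s+t_1,\dots,s+t_4$ with $\sum t_i=0$. Its excess length $\kappa(\sum t_i^2-t_2/2)$ is positive unless all $t_i$ vanish.

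Let $\alpha_{b,s}$ be the edge from $(2,b-s)$ to $(3,b)$, and let $\beta_{b,s}$ be the edge from $(3,b)$ to $(4,b+s)$. For $b=1,\dots,N$ in turn, list
$$\alpha_{b,1},\ \beta_{b,1},\ \alpha_{b,2},\ \beta_{b,2},\ \dots,\ \alpha_{b,2N},\ \beta_{b,2N},$$
followed by the four edges of the path from $(3,b)$ to $(3,b+1)$. End the list with $\alpha_{N+1,1}$.

Any two consecutive edges of the list form a unique shortest path. Their outer ends are nonadjacent, so only competing paths with two edges matter. For $\alpha_{b,s},\beta_{b,s}$, shifting the middle vertex by an integer $t\ne0$ adds $\kappa(2t^2-t/2)>0$. For $\beta_{b,s},\alpha_{b,s+1}$, it adds $\kappa(2t^2+3t/2)>0$. In the remaining cases the ends have only one common neighbor.

Regard each such path as a triangle whose short sides are its two edges. The triangles on $\alpha_{b,s},\beta_{b,s}$ with $s$ odd are $\Gamma_1,\dots,\Gamma_K$, in the order of the list. Those with $s$ even lie in the cores. The others form the wires. The core $(b,s)$ has a wire of length $1$ from $\alpha_{b,s}$ to $\mathrm{in}=\beta_{b,s-1}$. It has a wire of length $1$ or $5$ from $\beta_{b,s}$ to the next $\alpha$ in the list, which is its pair $\mathrm{out}$. Distinct unique shortest paths have distinct pairs of ends, which gives the required disjointness.

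Let $\rho$ be the shortest path metric. Call a pair *designated* if it is the pair of ends of a subpath of a core path or of one of the two-edge paths above. Put $\bar x_e=\rho_e$ on designated pairs and $\bar x_e=\rho_e-\omega\rho_e^2$ on all others, with $\omega>0$ small. Slack triangles remain slack. Let $T=(i,j,k)$ be tight at $\rho$. If $ik$ is designated, then $j$ lies on its unique shortest path. So $T$ is one of the triangles in property 2, all its sides are designated, and it remains tight. Otherwise
$$a_T(\bar x)\le-\omega(\rho_{ik}^2-\rho_{ij}^2-\rho_{jk}^2)<0 .\qquad∎$$

### 4.3. The proof of Theorem 4.1

Take the configuration of Proposition 4.4. In case (a), give a point with label $i$ the number $m_i$ from Proposition 4.2, and use the resulting product weights. In case (b), give weight $1+\varepsilon$ to the pair $15$ of each core and weight $1$ to all other pairs. Let $\mathcal H_k$ be the set of hidden triangles of $M_k$.

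*The input.* Choose $\delta\in(0,1/4)$ so that the triangles slack at $\bar x$ are slack at every $x$ with $\|x-\bar x\|_\infty\le\delta$. On each module choose $y$ as in Proposition 4.2 with $\|y\|_\infty\le\delta$, and let $\delta'=\min_ky_{\mathrm{in}_k}$. Define
$$d=\bar x-y\ \text{ on the modules},\qquad d_{e_k}=\bar x_{e_k}-\tau_k,\qquad d=\bar x\ \text{ elsewhere},$$
with numbers $|\tau_k|<\delta'$ to be chosen. We have $a_{\Gamma_k}(d)\ge y_{\mathrm{in}_k}-\tau_k>0$. So by (4.1), $V(d)$ consists exactly of the rigid triangles and the $\Gamma_k$.

We use the variable $z=x-\bar x$. Let $z^k$ minimize $F$ subject to all rigid triangles, $\Gamma_1,\dots,\Gamma_k$ and $\mathcal H_1,\dots,\mathcal H_{k-1}$. Let $\hat z^k$ be the minimizer when $\mathcal H_k$ is imposed as well. The coordinates $e_j$ with $j>k$ are unconstrained, and we omit them for now. Then $z^k$ and $\hat z^k$ depend only on $\tau_1,\dots,\tau_k$, and they vanish on $M_j$ for $j>k$. Put $\hat z^0=0$.

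*The choice of the $\tau_k$.* We choose these numbers inductively so that:

1. $|\tau_k|$, $\|z^k\|_\infty$ and $\|\hat z^k\|_\infty$ are less than $\delta'$;
2. $z^k$ violates every triangle of $\mathcal H_k$, and $\hat z^k_{\mathrm{out}_k}<\min\{0,z^k_{\mathrm{out}_k}\}$;
3. $\tau_k>\max\{0,-z^{k-1}_{\mathrm{out}_{k-1}}\}$ if $k\ge2$.

Put $\tau_k=-\hat z^{k-1}_{\mathrm{out}_{k-1}}-\eta$ with $\eta>0$ small. Condition 3 follows from condition 2 for $k-1$. For $\eta=0$, the vector $\hat z^{k-1}$ extended by $z_{e_k}=-\tau_k$ is tight on $\Gamma_k$ and on $\mathcal H_k$. It therefore equals both $z^k$ and $\hat z^k$. These unique minimizers depend continuously on $\eta$, so condition 1 holds for small $\eta$.

For condition 2, let $\lambda$ and $\hat\lambda$ be the multipliers of $\Gamma_k$ at $z^k$ and $\hat z^k$. Stationarity in the coordinate $e_k$ shows that both tend to $0$ with $\eta$. Dualizing $\Gamma_k$ separates $M_k$ from the other variables. On $M_k$ we thus have $z^k=z(\lambda)$ and $\hat z^k=\hat z(\hat\lambda)$, in the notation of Proposition 4.3.

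The Lagrangian problem for the other variables has the same form in both cases. Let $\chi(\cdot)$ be the value of $z_{\mathrm{out}_{k-1}}-z_{e_k}$ at its minimizer, as a function of the multiplier. Since $\chi(0)=-\eta$, a zero multiplier would leave $\Gamma_k$ violated. Hence $\lambda,\hat\lambda>0$, and complementarity gives
$$\chi(\lambda)+z(\lambda)_{\rm in}=0=\chi(\hat\lambda)+\hat z(\hat\lambda)_{\rm in}.$$
The functions $\chi(\cdot)$ and $\hat z(\cdot)_{\rm in}$ are nondecreasing, as one sees by adding the optimality inequalities for two values of the multiplier. By (4.3), $\hat z(\lambda)_{\rm in}<z(\lambda)_{\rm in}$ for small $\eta$. It follows that $\hat\lambda>\lambda$.

Fix $\theta$ with $\hat\xi_{\rm out}<\theta<\min\{0,\xi_{\rm out}\}$. For small $\eta$,
$$\hat z(\hat\lambda)_{\rm out}<\theta\hat\lambda<\theta\lambda<\min\{0,z(\lambda)_{\rm out}\}.$$
Also $z(\lambda)$ violates all of $\mathcal H_k$ by (4.3). This proves condition 2.

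*The run of DCGM.* We claim that $S_k=V(d)\cup\mathcal H_1\cup\dots\cup\mathcal H_{k-1}$ for $k\le K+1$. Suppose this holds for some $k\le K$, and restore the coordinates $z^k_{e_j}=-\tau_j$ for $j>k$. By condition 3, $z^k$ satisfies every $\Gamma_j$ with $j>k$. So $\bar x+z^k$ solves a relaxation of the $k$th reduced problem and is feasible for that problem, which gives $x^k=\bar x+z^k$. This vector is within $\delta$ of $\bar x$ and agrees with $\bar x$ on the later modules. By condition 2, $V(x^k)=\mathcal H_k$. The claim follows, and DCGM takes more than $N^2$ rounds.

In case (b) take $N=\lfloor n/53\rfloor$. In case (a), all entries of $x^0,\dots,x^K$ exceed $1/2$. So do those of the final iterate $x^{K+1}=\bar x+\hat z^K$. Proposition 2.3 therefore transfers the run to unit weights. Take $N=\lfloor n/(53\max_im_i)\rfloor$, and use pendant vertices, which have one copy each, to reach exactly $n$ points. ∎

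**Remark 4.5.** In these instances $|V(x^k)|$ is bounded independently of $n$ for $k\ge1$. Hence, for large $n$, the updating rule of [11] produces the same run. The violations are very small, so Theorem 4.1 concerns exact termination and not termination at a fixed tolerance.

### 4.4. The cases $p=1$ and $p=\infty$

For these norms the iterates need not be unique. We show that with unit weights one round can fail, however ties are broken.

For $p=1$, take the lift with multiplicities $(3,4,1,3,2)$ of
$$d_{12}=d_{23}=d_{34}=d_{45}=1,\quad d_{24}=2,\quad d_{13}=d_{35}=3,\quad d_{14}=d_{25}=4,\quad d_{15}=5 .$$
The violated triangles are the copies of $(1,2,3)$, $(1,2,4)$, $(2,4,5)$ and $(3,4,5)$. Lowering $d_{13}$ and $d_{35}$ by one and raising $d_{24}$ by one repairs them at cost $17$. On the other hand, the functional
$$3a_{(1,2,3)}+9a_{(1,2,4)}+a_{(2,3,4)}+4a_{(2,4,5)}+2a_{(3,4,5)}$$
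equals $18$ at $d$ and is nonpositive on metrics. Its coefficient at $ij$ is at most $m_im_j$ in absolute value. Averaging over the choice of one copy of each point shows that every metric on the $13$ points costs at least $18$.

For $p=\infty$, take five points with $d_{i,i+1}=0$, $d_{15}=2$ and all other entries $1$. The violated triangles are $(1,2,3)$, $(2,3,4)$, $(3,4,5)$, $(1,2,5)$ and $(1,4,5)$. Lowering their long sides and raising their short sides by $1/3$ repairs them all. Every metric satisfies $x_{15}\le x_{12}+x_{23}+x_{34}+x_{45}$, so its distance from $d$ is at least $2/5$.

## 5. The exact convergence rate of the objective value

Although termination may be slow, the objective value converges at a rate independent of $n$. Normalize the data so that $d\in[0,1]^E$ and $\sum_ec_e=1$, and put
$$\|y\|_{c,p}=\Big(\sum_ec_e|y_e|^p\Big)^{1/p},\qquad r_k=\|x^k-d\|_{c,p},\qquad r_*=\|x^*-d\|_{c,p}.$$

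**Theorem 5.1.** *Let $1\le p<\infty$ and $k\ge1$. Every run of DCGM with at least $k$ rounds satisfies*
$$0\le r_*-r_k\le\frac1{k+3}.$$
*For each $p$ and $k$, the supremum of $r_*-r_k$ over normalized instances equals $1/(k+3)$, already for $n=k+3$.*

*Proof.* Clearly $r_1\le\dots\le r_k\le r_*$. Projection of the entries onto $[0,1]$ is monotone and subadditive, so it preserves each triangle inequality. Hence all iterates lie in $[0,1]^E$, and $a_T(x^j)\le1$. The sets $V(x^0),\dots,V(x^k)$ are pairwise disjoint, and the all-ones vector has $a_T(\mathbf 1)=-1$. Therefore
$$x=\frac{x^0+\dots+x^k+\mathbf 1}{k+3}$$
is a metric. Since $(k+3)(x-d)=\sum_{j=1}^k(x^j-d)+(\mathbf 1-2d)$, we obtain $r_*\le(kr_k+1)/(k+3)$. This proves the bound.

For sharpness, take the points $0,\dots,L$ with $L=k+2$, and fix $0<\delta<1/L$. Let $d_{0j}=1$ for $j\ge2$, and let all other entries be $\delta$. Before normalization, assign the weights in three levels:

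- weight $1$ to the pairs of the cycle $0,1,\dots,L,0$;
- weight $\varepsilon$ to the other pairs containing $0$;
- weight $\varepsilon^2$ to all remaining pairs.

For $0\le l\le k$, place the point $j$ on the real line at $j\delta$ if $j\le l+1$, and at $1$ otherwise. Let $w^l_{ij}$ be the distance on the line if $\min\{i,j\}\le l$, and $\delta$ otherwise. Then $w^0=d$, and each $w^l$ agrees with $d$ on the cycle. Directly from this description, $w^l$ satisfies all triangles with middle point in $\{1,\dots,l\}$. It is slack on those with middle point $0$ or greater than $l+1$, and it violates $(0,l+1,j)$ for every $j>l+1$.

We show by induction that $x^l\to w^l$ as $\varepsilon\to0$, for $l\le k$. Assume this for the earlier iterates. For small $\varepsilon$, the set $S_l$ then contains all $(0,i,j)$ with $1\le i\le l$ and $i<j$, and all its middle points lie in $\{1,\dots,l\}$. So $w^l$ is feasible for the $l$th reduced problem. Along a subsequence, we may assume that $S_l$ is fixed and that $x^l$ has a limit $x$.

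Comparison with $w^l$ shows that $x=d$ on the first level, and that the unweighted cost of $x$ on the second level is at most that of $w^l$. The constraints give $x_{0j}\le j\delta$ for $j\le l+1$. Hence $x=w^l$ on the first two levels. By Hoffman's theorem, there are feasible vectors that agree with $x^l$ on these levels and converge to $w^l$. Comparison with them shows that the unweighted cost of $x$ on the third level is also at most that of $w^l$. Since $x_{ij}\ge x_{0j}-x_{0i}=w^l_{ij}\ge\delta$ for $1\le i\le l$ and $i<j$, we conclude that $x=w^l$.

It follows that $r_k\to0$. Every metric differs from $d$ by at least $1-L\delta$ in total on the $L+1$ pairs of the cycle. As $\|\cdot\|_{c,p}\ge\|\cdot\|_{c,1}$, we get $\liminf r_*\ge(1-L\delta)/(k+3)$. Let $\delta\to0$. ∎

## 6. The computational issues

In this section, we list what Theorem 3.2 means for solvers when $p=2$ and all weights equal $1$.

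1. The triangles need to be scanned only once, to find $V(d)$. If they are scanned in blocks, only $V(d)$ has to be stored.

2. An entry of $d$ that lies in no violated triangle is unchanged in $x^*$. More generally, call two violated triangles adjacent if they share a side. The problem splits into independent problems, one for each connected component.

3. The vector $x_\sigma$ is the first iterate of the classical augmented Lagrangian method started from the zero multiplier. By (3.2), it has no new violation and reduces every existing one by a factor of at least $1+3\sigma$, whatever $n$ is.

The bound on the multiplier also gives an explicit relative error guarantee. Let $B$ be the matrix with rows $a_T$ for $T\in V(d)\neq\emptyset$, and let $\Delta$ be the largest number of these triangles that share one side. The dual of the first reduced problem is
$$\min_{u\ge0}\Big\{\Phi(u):=\tfrac12\|B^{\mathsf T}u\|^2-\langle u,Bd\rangle\Big\}.$$

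**Proposition 6.1.** *Apply the accelerated projected gradient method of [1] to this problem, with $u^0=0$ and step size $1/(3\Delta)$. Each iteration costs $O(|V(d)|)$ operations, and*
$$\|d-B^{\mathsf T}u^t-x^*\|\le\frac{2\sqrt\Delta}{t+1}\,\|d-x^*\| .$$

*Proof.* The absolute row and column sums of $B$ give $\|B\|^2\le3\Delta$. The multiplier $u$ of Theorem 3.2 minimizes $\Phi$, and (3.1) and (3.3) give $\|u\|^2\le\frac13\|d-x^*\|^2$. For a gradient with Lipschitz constant at most $\Lambda$ and step size $1/\Lambda$, Theorem 4.4 of [1] states that $\Phi(u^t)-\Phi(u)\le2\Lambda\|u^0-u\|^2/(t+1)^2$. Optimality of $u$ gives $\Phi(u^t)-\Phi(u)\ge\frac12\|B^{\mathsf T}(u^t-u)\|^2$. Combine these estimates with $x^*=d-B^{\mathsf T}u$. ∎

For example, let $d$ be $0$ on the edges of a graph of bounded degree and $1$ elsewhere. Then $V(d)$ is the set of induced paths with two edges, which can be listed in $O(n)$ time. The correction $x^*-d$ can therefore be computed to relative error $\varepsilon$ in $O(n/\varepsilon)$ operations.

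## 7. Conclusion

We have determined the worst-case number of rounds of delayed constraint generation for the unweighted metric nearness problem with $1<p<\infty$. It is one for $p=2$ and of order $n^2$ for every other exponent. For $p=2$, the one-round property holds exactly for product weights, and it yields a sharp global error bound. For arbitrary weights, the worst normalized objective gap after $k$ rounds is $1/(k+3)$. For unit weights and $p\in\{1,\infty\}$, we have shown that one round can fail, but we have not determined the worst-case number of rounds.
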